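\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,natbib,setspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{When Do Tax Lotteries Help?\\ An Exact Test for Smooth Tax Schedules\\ with Multidimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
We determine when randomization improves on a nonlinear income tax if private information is multidimensional. Utility is separable with a common consumption term, and productivity is continuously distributed. The tax schedule is smooth, with bounded incomes and no bunching or jumps. Required earnings are subject to a cap that is common to workers with the same income. We prove that the schedule is optimal among all random mechanisms if and only if a linear screening problem has value zero at each income. With isoelastic disutility, this is equivalent to the usual optimal tax formula together with one explicit inequality for each income and each elasticity cutoff. Whenever the inequality fails, a single opt-in schedule of two-point lotteries raises welfare. The same inequality, without welfare weights, characterizes Pareto efficiency. With finitely many elasticities present at every income, strictly concave consumption utility and a proportional cap, we also determine the gain over a schedule satisfying the tax formula, up to constant factors. Past a nondegenerate critical cap, it grows like the $7/2$ power of the excess.
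\end{abstract}

\newpage
\section{Introduction}

Workers who earn the same income differ in how strongly they respond to taxes. A deterministic income tax must treat them alike. A lottery over earnings requirements can separate them, because a worker with a low Frisch elasticity suffers more from variable effort. \citet{SKYZ} show that this force can make random taxation optimal under standard preferences. In their economy with 25 types, lotteries remove about 27\% of the welfare cost of private information when effort is unbounded, and about 3.5\% under a tight cap on effort. They ask under which conditions randomized contracts yield large gains, and their algorithm answers this for one economy at a time.

In this paper we give an analytical answer for economies with a continuum of productivities. We start from a \emph{regular} tax schedule: it is smooth, incomes are bounded, and there is no bunching or jumping. Utility is separable, and the utility of consumption is common to all workers. We compare the schedule with every incentive compatible lottery mechanism that respects a cap on required earnings. No smoothness is imposed on the competing mechanisms, and all incentive constraints are enforced.

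Our first result reduces this global comparison to separate problems, one for each income level. It holds for convex disutilities with heterogeneity of any dimension. If workers with the same income face the same cap, the schedule is optimal among all lottery mechanisms exactly when no income level admits a profitable menu of compensated risks (Theorem~\ref{thm:local}). Incentive constraints between different incomes enter only through one explicit function $\sigma$, the marginal social value of a worker's rent.

Our main result solves these problems for isoelastic disutility, with any compactly supported distribution of positive Frisch elasticities $\eta$ (Theorem~\ref{thm:test}). Let $h$ be the joint density of income and elasticity. The schedule is optimal among all lottery mechanisms if and only if, at every income,
\[
\int\sigma\,d\mu=0
\qquad\text{and}\qquad
\int_{\eta>\eta_0}\bigl[(1-q)\,\sigma-q\,h\bigr]\,d\mu\le0\quad\text{for all }\eta_0>0 .
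\]
The integrals run over elasticities, and $q\in(0,1)$ is an explicit function of $\eta$, $\eta_0$ and the cap. The equality is the familiar optimal tax formula. The inequality is the only thing it misses. If both hold, the first-order approach has found a global optimum. If the inequality fails, one optional schedule of two-point lotteries does better. Setting the welfare weights to zero in the inequality gives an exact test of Pareto efficiency (Theorem~\ref{thm:pareto}) and a lottery version of the Diamond--Saez bound on top tax rates.

Our last result concerns the size of the gain over a schedule that satisfies the tax formula. It requires finitely many elasticities, all present at every income, strictly concave consumption utility, and a cap proportional to income. The gain is then comparable to a squared negative Sobolev norm of the violation of the inequality (Theorem~\ref{thm:size}). At a nondegenerate critical cap $s^*$ it is zero for $s\le s^*$ and of order $(s-s^*)^{7/2}$ just above. Lotteries therefore start to matter very slowly.

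\paragraph{Related Literature.}
Random taxation goes back to \citet{Weiss} and \citet{Brito}. \citet{Hellwig} gives sufficient conditions against it with one-dimensional types, and \citet{GL} characterize when local randomization improves on a deterministic optimum of a finite-dimensional program. \citet{SKYZ} relate lotteries to a duality gap and treat finitely many two-dimensional types. They prove that optimal lotteries put mass on the cap, and our Lemma~\ref{lem:concave} is a primal counterpart of their argument. \citet{SK} study lotteries in the Ramsey problem. To our knowledge, no earlier work gives a necessary and sufficient condition for global optimality among lotteries in terms of the tax schedule, the welfare weights and the distribution of incomes and elasticities.

The tax formula is due to \citet{Mirrlees}, \citet{Diamond} and \citet{Saez}, and \citet{JL} establish it for multidimensional types. There it is only a necessary condition. Optimal schedules can involve bunching and jumps \citep{Judd,BD}, and \citet{SS} show that dispersion of elasticities at a given income can violate a second-order condition for deterministic reforms. \citet{Werning} and \citet{BBH} develop tests of Pareto efficiency against deterministic reforms.

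Several ingredients come from the screening literature. Conditions imposed separately on each set of pooled types appear in \citet{RC}. In our local problem risk acts as an ordeal, as in \citet{NZ}. The dominance of a single lottery is related to the conditions for simple menus in \citet{HH} and \citet{Yang}. The decomposition into cutoffs is the posted-price argument of \citet{Myerson} and \citet{RZ}, and we break ties with the discounting device of \citet{MP}.

\paragraph{Roadmap.}
Section~\ref{sec:local} sets up the model and reduces it to single income levels. Section~\ref{sec:test} derives the test and applies it to top tax rates. Section~\ref{sec:size} studies the size of the gain. Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

\section{Reduction to a Single Income Level}\label{sec:local}

\subsection{General Setup}

A worker has utility $u(c)-\psi v_\xi(y)$ from consumption $c$ and income $y$. Both $\psi>0$ and the \emph{class} $\xi$ are private information. Classes lie in a compact metric space $\Xi$ with a finite Borel measure $\mu$. Consumption lies in a compact interval $C$, on which $u$ is $C^3$ with $u'>0$ and $u''\le0$. The function $v_\xi(y)$ is jointly continuous for $y\ge0$. For $y>0$ its first three derivatives in $y$ are jointly continuous, with $v_\xi'>0$ and $v_\xi''>0$.

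The leading case is \emph{isoelastic}: $\Xi\subset(0,\infty)$ is a set of Frisch elasticities, and
\[
v_\eta(y)=\frac{y^{1+1/\eta}}{1+1/\eta},\qquad \psi=\omega^{-1-1/\eta},
\]
where $\omega$ is productivity. With $u=\log$ these are the preferences in \citet{SKYZ}.

Let $T$ be a tax schedule on $N=[\underline n,\bar n]\subset(0,\infty)$, and put
\[
c_T(n)=n-T(n),\qquad m(n)=n\,u'(c_T(n))\,(1-T'(n)),\qquad \psi(n,\xi)=\frac{m(n)}{n\,v_\xi'(n)} .
\]
The first-order condition of the worker $(\psi(n,\xi),\xi)$ holds at income $n$.

\begin{definition}\label{def:regular}
The schedule $T$ is \emph{regular} for the population if the following hold.
\begin{enumerate}
\item $T$ is $C^3$, $T'<1$, $c_T(n)$ is interior to $C$, and $\partial_n\psi<0$ on $N\times\Xi$.
\item Every worker has $\psi=\psi(n,\xi)$ for some $n\in N$. The pair $(n,\xi)$ has a density $h\ge0$ with respect to $dn\,\mu(d\xi)$, and $h$ and $\partial_nh$ are continuous.
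\item $T'h=0$ at both ends of $N$.
\end{enumerate}
\end{definition}

Throughout the paper $T$ is regular, and we label workers by $\theta=(n,\xi)$. The derivative of $u(c_T(y))-\psi(n,\xi)v_\xi(y)$ in $y$ is $v_\xi'(y)[\psi(y,\xi)-\psi(n,\xi)]$. Hence type $\theta$ earns $n$ under $T$, and her utility $U(\theta)$ satisfies
\begin{equation}\label{eq:quad}
U(\theta)-\bigl[u(c_T(y))-\psi(\theta)v_\xi(y)\bigr]\asymp(y-n)^2\qquad(y\in N).
\end{equation}
Here $\lesssim$ means inequality up to a uniform positive factor, and $\asymp$ means this in both directions. The compensated elasticity of income along the schedule is $e=-\psi/(n\,\partial_n\psi)$.

A \emph{cap} is a continuous function $s>1$ on $N\times\Xi$. Type $\theta$ can be required to earn at most $s(\theta)n$. The cap is \emph{class independent} if it depends only on $n$. Examples are a constant $s$ and a common ceiling $\bar y>\bar n$ on income, for which $s=\bar y/n$. The effort cap $y\le a_{\max}\omega$ generally depends on the class and is treated in Section~\ref{sec:effort}.

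A \emph{mechanism} measurably assigns to each type with $h(\theta)>0$ a lottery on $C\times[0,s(\theta)n]$, with expectation $\E_\theta$, such that
\[
V(\theta):=\E_\theta[u(c)-\psi(\theta)v_\xi(y)]\ \ge\ \E_{\theta'}[u(c)-\psi(\theta)v_\xi(y)]
\]
for all such types $\theta,\theta'$. As in \citet{SKYZ}, workers commit to a lottery before it is drawn, and the cap restricts assignments but does not remove incentive constraints. A mechanism is \emph{feasible} if its revenue $\int\E_\theta[y-c]\,h$ is at least $\int Th$. Integrals without a stated measure are over $N\times\Xi$ with respect to $dn\,d\mu$.

Welfare is $\int\alpha Vh$, with continuous weights $\alpha\ge0$ scaled so that $\int\alpha h=\int h/u'(c_T)$. We write $g=\alpha u'(c_T)$. We call $T$ \emph{lottery optimal} if no feasible mechanism has higher welfare. If $T$ is the best deterministic mechanism, then it fails to be lottery optimal exactly when randomization strictly helps.

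\subsection{A Welfare Identity}

Write $z=y/n$ for income relative to the income under $T$. Define
\[
r_{n,\xi}(z)=\frac{v_\xi(nz)-v_\xi(n)}{n\,v_\xi'(n)}-(z-1),\qquad
B_n(c)=c-c_T(n)-\frac{u(c)-u(c_T(n))}{u'(c_T(n))}.
\]
Both are nonnegative. They measure the cost of risk in income and in consumption. Define also
\begin{equation}\label{eq:sigma}
J=\frac{T'}{1-T'}\,\frac{n\,e\,h}{u'(c_T)},\qquad
\sigma=(1-T')\bigl[(g-1)h-u'(c_T)\,\partial_nJ\bigr].
\end{equation}
The function $\sigma$ is the social value of giving a type more rent. Its first term is the mechanical effect. Its second term is the change in revenue when workers of the same class adjust their incomes to obtain that rent.

Let $\Delta$ be the change in welfare plus the change in revenue when a mechanism replaces $T$, and let $w=(V-U)/m$.

\begin{lemma}\label{lem:identity}
Every mechanism satisfies
\begin{equation}\label{eq:identity}
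\Delta=\int n\bigl[\sigma w-h\,\E_\theta r_\theta(z)\bigr]-\int h\,\E_\theta B_n(c).
\end{equation}
This holds for any continuous $\alpha$, scaled or not.
\end{lemma}
\begin{proof}See Appendix~\ref{app:identity}.\end{proof}

The identity is exact and involves no derivative of $w$. It can therefore be examined one income level at a time.

\subsection{The Local Screening Problem}

Fix an interior $n$, let $\Xi_n=\{\xi:h(n,\xi)>0\}$, and write $r_{n,\xi}(\nu)=\int r_{n,\xi}\,d\nu$. An \emph{option} $(t,\nu)$ consists of a premium $t\in\mathbb R$ and a distribution $\nu$ of $z$.

\begin{definition}
A \emph{local menu} at $n$ is a measurable family of options $(t_\xi,\nu_\xi)_{\xi\in\Xi_n}$, with $t$ bounded and $\nu_\xi$ supported in $[0,s(n,\xi)]$, such that
\[
w_\xi:=t_\xi-r_{n,\xi}(\nu_\xi)\ \ge\ t_{\xi'}-r_{n,\xi}(\nu_{\xi'})\qquad\text{for all }\xi,\xi'\in\Xi_n .
\]
Its \emph{value} is $\int_{\Xi_n}[\sigma(n,\xi)w_\xi-h(n,\xi)r_{n,\xi}(\nu_\xi)]\,\mu(d\xi)$.
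\end{definition}

The menu that gives everybody the null option $(0,\delta_1)$ has value zero.

\begin{theorem}\label{thm:local}
Let $T$ be regular.
\begin{enumerate}
\item If, for almost every $n$, no local menu has positive value, then $T$ is lottery optimal.
\item Suppose that the cap is class independent. If $T$ is lottery optimal, then no local menu has positive value at any interior $n$.
\item Suppose that $\Xi$ is finite, that each set $\{n:h(n,\xi)>0\}$ is an interval, and that the classes have distinct values of $v_\xi''(n)/v_\xi'(n)$ at every $n$. Then, for any cap, the conclusion of part 2 holds at all but finitely many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

For parts 2 and 3, a profitable menu at one income must be turned into a mechanism for the whole economy. We offer the menu at nearby incomes and execute it with a small probability. Workers then move between incomes, but the identity already accounts for the first-order effect of these moves.

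\section{The Test with Heterogeneous Frisch Elasticities}\label{sec:test}

From now on disutility is isoelastic. The cost of risk is then independent of $n$:
\[
r_\eta(z)=\int_1^z\bigl(\zeta^{1/\eta}-1\bigr)\,d\zeta .
\]
For $s>1$, the number $r_\eta(s)$ increases continuously from $0$ to $\infty$ as $1/\eta$ does. We use it as an index of the class.

\begin{lemma}\label{lem:concave}
Fix $s>1$ and $z\in[0,s]$. Define $\phi_z$ on $[0,\infty)$ by $\phi_z(r_\eta(s))=r_\eta(z)$ and $\phi_z(0)=0$. Then $\phi_z$ is nondecreasing and concave. It is strictly concave if $z\notin\{1,s\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:concave}.\end{proof}

\subsection{The Main Result}

Let the cap be class independent. For $\eta>\eta_0>0$ define
\begin{equation}\label{eq:G}
q=\frac{r_\eta(s(n))}{r_{\eta_0}(s(n))},\qquad
G(n,\eta_0)=\int_{\eta>\eta_0}\bigl[(1-q)\,\sigma(n,\eta)-q\,h(n,\eta)\bigr]\,\mu(d\eta).
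\end{equation}

\begin{theorem}\label{thm:test}
Let $T$ be regular, disutility isoelastic and the cap class independent. Then $T$ is lottery optimal if and only if, at every interior $n$,
\begin{align}
&\int\sigma(n,\eta)\,\mu(d\eta)=0,\label{eq:foc}\\
&G(n,\eta_0)\le0\quad\text{for all }\eta_0>0.\label{eq:test}
\end{align}
If \eqref{eq:test} fails, welfare can be raised by offering, next to $T$, one schedule of two-point income lotteries with riskless consumption, and balancing the budget by a uniform change in $u(c)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

Integrating \eqref{eq:foc} from $n$ to $\bar n$ gives the optimal tax formula,
\[
\frac{T'(n)}{1-T'(n)}\,\frac{n\int eh\,d\mu}{u'(c_T(n))}=\int_n^{\bar n}\frac{\int(1-g)h\,d\mu}{u'(c_T(y))}\,dy .
\]
To read \eqref{eq:test}, offer a small chance of having to earn the cap, with a premium that leaves class $\eta_0$ indifferent. The more elastic workers accept. A share $q$ of their premium is used up as compensation for risk. The share $1-q$ is rent, which the planner values at $\sigma$. The theorem says that if none of these offers is profitable and the tax formula holds, no mechanism is profitable.

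With a single elasticity, \eqref{eq:foc} gives $\sigma=0$, so \eqref{eq:test} is automatic. With several, \eqref{eq:foc} only says that $\sigma$ averages to zero, and \eqref{eq:test} limits how much of its positive part can belong to elastic workers.

\subsection{Caps on Effort}\label{sec:effort}

An effort cap $a_{\max}$ above the highest effort exerted under $T$ gives $s=a_{\max}\omega/n$ on the support of $h$. With finitely many elasticities, the test becomes a finite linear system at each income. We index functions of the class by $j$ or $k$.

\begin{corollary}\label{cor:effort}
Let $T$ be regular and disutility isoelastic, with finitely many elasticities, each present on an interval of incomes. For any cap, $T$ is lottery optimal if and only if, for almost every $n$, there are numbers $\lambda_{jk}\ge0$, $j,k\in\Xi_n$, such that for all $k\in\Xi_n$
\[
\sum_j(\lambda_{jk}-\lambda_{kj})=\sigma_k,\qquad
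\sum_j\lambda_{jk}\bigl[r_j(s_k)-r_k(s_k)\bigr]\le h_k\,r_k(s_k).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:effort}.\end{proof}

The number $\lambda_{jk}$ is the multiplier on the constraint that class $j$ does not imitate class $k$ at the same income.

\subsection{Pareto Efficiency and Top Tax Rates}

Call $T$ \emph{efficient} if no mechanism gives every type at least $U$ and raises strictly more revenue. Let $\sigma^0$ and $G^0$ be given by \eqref{eq:sigma} and \eqref{eq:G} with $g=0$.

\begin{theorem}\label{thm:pareto}
Under the assumptions of Theorem~\ref{thm:test}, $T$ is efficient if and only if $G^0(n,\eta_0)\le0$ for every interior $n$ and every $\eta_0>0$.

Suppose in addition that $u$ is linear and that, on an open interval of incomes, $T'=\tau$, the cap $s$ is constant, and $h(n,\eta)=h_0(\eta)n^{-1-a}$ with $a>0$. On that interval the condition reads
\begin{equation}\label{eq:top}
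\tau\cdot\E\Bigl[(1+a\eta)\Bigl(1-\frac{r_\eta(s)}{r_{\eta_0}(s)}\Bigr)\,\Big|\,\eta>\eta_0\Bigr]\le1
\end{equation}
for all $\eta_0>0$ with positive mass above them. The expectation is over workers with a given income.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pareto}.\end{proof}

As $\eta_0\to0$, inequality \eqref{eq:top} becomes the Diamond--Saez bound $\tau\le1/(1+a\,\E\eta)$. The other cutoffs give new restrictions. Table~\ref{tab} evaluates them for the five elasticities used by \citet{Judd} and \citet{SKYZ}. In this example, lotteries do not tighten the bound if workers can be required to earn at most 80\% more than usual.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Cap $s$ & $\le1.8$ & $2$ & $3$ & $\to\infty$\\
\midrule
Largest $\tau$ satisfying \eqref{eq:top} & 60.7\% & 59.8\% & 55.7\% & 40.0\%\\
\bottomrule
\end{tabular}
\caption{Bound on the tax rate in a Pareto bracket with $a=1.5$ and equal shares of $\eta\in\{\frac18,\frac15,\frac13,\frac12,1\}$.}\label{tab}
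\end{table}

\section{The Size of the Welfare Gain}\label{sec:size}

\subsection{A Two-Sided Estimate}

\begin{assumption}\label{ass}
$T$ is regular and satisfies \eqref{eq:foc}. Disutility is isoelastic with elasticities $\eta_1>\dots>\eta_K$, $K\ge2$, and $\mu$ is counting measure. Moreover $h>0$ on $N\times\Xi$, $u''<0$, and the cap is a constant $s$.
\end{assumption}

Let $\Gamma(s)$ be the supremum, over feasible mechanisms, of the welfare gain relative to $T$. For $k=2,\dots,K$ write $G_k(n;s)=G(n,\eta_k)$, and define
\[
Q_k(s)=\sup_{\chi\in H^1(N),\ \chi\ge0}\ \int_N\bigl(2nG_k\chi-\chi^2-\chi'^2\bigr)\,dn,\qquad Q(s)=\sum_{k=2}^KQ_k(s).
\]
The function $\chi$ represents the intensity with which the lottery with cutoff $\eta_k$ is offered at each income. The number $Q(s)$ is zero exactly when the test holds.

\begin{theorem}\label{thm:size}
Under Assumption~\ref{ass}, for every interval $[s_0,s_1]\subset(1,\infty)$,
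\[
\Gamma(s)\asymp Q(s)\qquad\text{for }s\in[s_0,s_1].
\]
The constants depend on the economy, on $T$ and on the interval, but not on $s$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:size}.\end{proof}

The term $\chi'^2$ makes a narrow violation of the test almost worthless. Rents that vary quickly with income act like marginal taxes and distort labor supply.

\begin{corollary}\label{cor:power}
Let Assumption~\ref{ass} hold and let $s^*>1$. Suppose that $G_j(n;s^*)<0$ for all $j\ge2$ and $n\in N$, except at one pair $(k,n^*)$ with $n^*$ interior. Suppose also that $-G_k(n;s^*)\asymp(n-n^*)^2$ near $n^*$ and that $\partial_sG_k(n^*;s^*)>0$. Then $\Gamma(s)=0$ for $1<s\le s^*$, and
\[
\Gamma(s)\asymp(s-s^*)^{7/2}\qquad\text{as }s\downarrow s^*.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

\subsection{An Example}

The next example shows that these hypotheses can hold when $T$ is the global deterministic optimum. Let $u=\log$, $C=[\frac12,3]$, $N=[1,2]$, $K=2$ and $h\equiv1$. Let
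\[
T(1)=0,\qquad T'(n)=\tau(n-1)^2(2-n)^2,\qquad g=1+\tfrac12u'(c_T)(J_1'+J_2').
\]
The weights are chosen so that \eqref{eq:foc} holds.

\begin{prop}\label{prop:example}
Fix $\eta_1>\eta_2>0$. For all sufficiently small $\tau>0$, the schedule $T$ is an optimal deterministic mechanism for every cap. The hypotheses of Corollary~\ref{cor:power} hold at the unique $s^*>1$ satisfying
\[
\frac{r_2(s^*)}{r_1(s^*)}=1+\frac1{\max_n\sigma_1(n)} .
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

\section{Conclusion}\label{sec:concl}

For a regular schedule, isoelastic disutility and a class independent cap, the case for tax lotteries rests on one inequality. Its inputs are the cap and the statistics of the optimal tax formula, broken down by elasticity. Together with that formula, the inequality certifies global optimality in a non-convex multidimensional problem. When it fails, it identifies a reform.

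We have not shown that deterministic optima are regular in general, and they need not be. The test does not cover kinks, jumps, unbounded incomes or a finite set of productivities. At a kink, workers with different marginal rates of substitution are pooled, so the local problem has a second dimension. Finding the corresponding test remains open.

\singlespacing
\onehalfspacing

\newpage
\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:identity}}\label{app:identity}

Extend $V$ to $N\times\Xi$ as the supremum of expected utility over all assigned lotteries. It is continuous, and Lipschitz in $n$ uniformly in $\xi$. At an interior $n$ with $h=0$ we have $\partial_nh=0$, so $J=\sigma=0$. The extension therefore does not affect \eqref{eq:identity}.

For $h(\theta)>0$ put $A=\E_\theta[z-1+r_\theta(z)]$. Since $\psi[v_\xi(y)-v_\xi(n)]=m[z-1+r_\theta(z)]$,
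\begin{equation}\label{eq:env}
V-U=\E_\theta[u(c)-u(c_T(n))]-mA,\qquad \partial_n(V-U)=\frac{mA}{ne}.
\end{equation}
The second equation holds wherever $V$ is differentiable in $n$, because incentive compatibility gives $\partial_nV=-\partial_n\psi\,\E_\theta v_\xi(y)$ there, and $\partial_nU=-\partial_n\psi\,v_\xi(n)$.

The definitions and the first equation give
\[
\E_\theta[y-n]=n(A-\E_\theta r_\theta),\qquad
\E_\theta[c-c_T(n)]=\E_\theta B_n+\frac{V-U}{u'(c_T)}+n(1-T')A .
\]
Hence
\[
\Delta=\int\Bigl[\Bigl(\alpha-\frac1{u'(c_T)}\Bigr)h\,(V-U)+nT'hA-nh\,\E_\theta r_\theta-h\,\E_\theta B_n\Bigr].
\]
By \eqref{eq:env}, $nT'hA=J\,\partial_n(V-U)$ almost everywhere. Integrate this term by parts in $n$, using $J=0$ at both ends. The coefficient of $V-U$ becomes $(\alpha-1/u'(c_T))h-\partial_nJ=n\sigma/m$. This proves \eqref{eq:identity}. \qed

\paragraph{Balancing the budget.}
We record a consequence that is used twice below. With scaled weights, the last formula gives $\int n\sigma/m=0$. Take a mechanism with riskless consumption uniformly close to $c_T(n)$, whose revenue differs from that of $T$ by a small amount $d$. Add a constant $b$ to everybody's $u(c)$. Incentives are unaffected. Revenue is continuous in $b$, with a negative derivative bounded away from zero, so some $|b|\lesssim|d|$ restores the revenue of $T$. Afterwards $\Delta$ equals the welfare gain. The shift adds $b/m$ to $w$ and so leaves the first integral in \eqref{eq:identity} unchanged. In the second integral,
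\begin{equation}\label{eq:budget}
B_n\lesssim(c-c_T(n))^2+d^2,
\end{equation}
where $c$ is consumption before the shift.

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Given a mechanism and an interior $n$, let $\nu_\xi$ be the law of $z$ for type $(n,\xi)$, and let
\[
t_\xi=\E_{n,\xi}\Bigl[\frac{u(c)-u(c_T(n))}{m(n)}-(z-1)\Bigr].
\]
Type $(n,\xi')$ obtains $U(n,\xi')+m(n)[t_\xi-r_{n,\xi'}(\nu_\xi)]$ from this lottery. Thus $(t_\xi,\nu_\xi)$ is a local menu with $w_\xi=w(n,\xi)$. Under the hypothesis of part 1, Lemma~\ref{lem:identity} gives $\Delta\le0$. The welfare gain of a feasible mechanism is at most $\Delta$, which proves part 1.

For parts 2 and 3, suppose that a local menu at an interior $n_0$ has positive value. In part 3 we may assume that $n_0$ is not an endpoint of any interval $\{n:h(n,\xi)>0\}$, so that $\Xi_n=\Xi_{n_0}$ near $n_0$. Write $r_\xi=r_{n_0,\xi}$. We construct a feasible improvement in three steps.

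\textbf{Step 1. A robust set of options.}
Given a compact set $\mathcal M$ of options (in the weak topology) and $\kappa>0$, call an option in $\mathcal M$ \emph{acceptable} for $\xi$ if it maximizes $t-r_\xi(\nu)$ over $\mathcal M$ up to $\kappa$. We find $\mathcal M$, $\kappa$ and $\gamma>0$ with two properties.
\begin{itemize}
\item[(P1)] Every measurable assignment of acceptable options has value at least $\gamma$ at $n_0$.
\item[(P2)] For $n$ near $n_0$ and $\xi\in\Xi_n$, the acceptable options of $\xi$ are supported in $[0,s(n_0,\xi)-\gamma]$.
\end{itemize}
Let $\nu^\delta$ be the image of $\nu$ under $z\mapsto1+(1-\delta)(z-1)$.

In part 2, let $\mathcal M_0$ be the closure of the set of options in the menu. Then
\begin{equation}\label{eq:M0}
t_\xi-r_\xi(\nu_\xi)\ge t-r_\xi(\nu)\qquad\text{for }(t,\nu)\in\mathcal M_0,\ \xi\in\Xi_{n_0}.
\end{equation}
Fix $\beta\in(0,1)$ and put $\kappa=\beta^2$. Choose $\delta>0$ so that $|r_\xi(\nu^\delta)-r_\xi(\nu)|\le\kappa$ uniformly, and let
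\[
\mathcal M=\{((1-\beta)t,\nu^\delta):(t,\nu)\in\mathcal M_0\}.
\]
If the image of $(t,\nu)$ is acceptable for $\xi\in\Xi_{n_0}$, then
\[
(1-\beta)t-r_\xi(\nu)\ge(1-\beta)t_\xi-r_\xi(\nu_\xi)-3\kappa .
\]
Adding $1-\beta$ times \eqref{eq:M0} gives $r_\xi(\nu)\le r_\xi(\nu_\xi)+3\beta$. Moreover, the payoff from an acceptable option differs from $w_\xi$ by at most $\beta\sup|t|+2\kappa$. The value therefore falls by at most $O(\beta)$, which gives (P1) for small $\beta$. Property (P2) holds, after reducing $\gamma$, because the cap is class independent and $\delta>0$.

In part 3, a second-order expansion gives a $z_0<1$ at which the numbers $\ell_\xi=r_\xi(z_0)$ are distinct. Let $p_\xi=\exp(-\ell_\xi)$, and consider the options with premium $(1+\ell_\xi)p_\xi$ and distribution $p_\xi\delta_{z_0}+(1-p_\xi)\delta_1$. Class $\xi$ obtains $p_\xi$ from its own option and $(1+\ell_{\xi'}-\ell_\xi)p_{\xi'}<p_\xi$ from any other. Mix the given menu with this one, putting small weight on the latter. The value stays positive and all incentive constraints become strict. Both facts survive when each $\nu$ is replaced by $\nu^\delta$ with $\delta$ small. Let $\mathcal M$ be the resulting finite set. For small $\kappa$, only its own option is acceptable for a class in $\Xi_{n_0}$, and (P1) and (P2) follow.

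\textbf{Step 2. The reform.}
Let $\chi\ge0$ be smooth, nonzero and supported in a small interval $I$ around $n_0$. For small $\epsilon>0$, offer the following contract for each $y\in N$ and $(t,\nu)\in\mathcal M$. Income is $y$ with probability $1-\epsilon\chi(y)$, and otherwise $yz$ with $z\sim\nu$. Consumption is riskless, with
\[
u(c)=u(c_T(y))+\epsilon\chi(y)m(y)\Bigl[t+\int(z-1)\,d\nu\Bigr].
\]
Type $\theta$ obtains $u(c_T(y))-\psi(\theta)v_\xi(y)+\epsilon\chi(y)F$, where
\[
F=m(y)\Bigl[t+\int(z-1)\,d\nu\Bigr]-\psi(\theta)\int[v_\xi(yz)-v_\xi(y)]\,d\nu .
\]
The function $F$ is continuous in all arguments and uniformly Lipschitz in $y$. At $y=n$ it equals $m(n)[t-r_\theta(\nu)]$.

By the measurable maximum theorem, we can assign to every $\theta\in N\times\Xi$ a best contract whose option maximizes $F$ at the chosen $y$. This assignment is incentive compatible. Comparing $y$ with $n$ for the same option and using \eqref{eq:quad} gives $(y-n)^2\lesssim\epsilon|y-n|$, so $y-n=O(\epsilon)$.

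If $n\in I$ or $y\in I$, then both are close to $n_0$, and $F$ is uniformly close to $m(n_0)[t-r_\xi(\nu)]$. For $I$ and $\epsilon$ small, the chosen option is then acceptable. By (P2) and $s>1$, all types with $h>0$ respect their caps. Uniformly in $\theta$,
\begin{align*}
w&=\epsilon\chi(n)[t-r_\theta(\nu)]+O(\epsilon^2),\\
\E_\theta r_\theta&=\epsilon\chi(n)\,r_\theta(\nu)+O(\epsilon^2),\qquad B_n=O(\epsilon^2).
\end{align*}
The functions $\sigma$, $h$ and $r$ are uniformly continuous, and $\sigma=h=0$ at $n_0$ outside $\Xi_{n_0}$. For $I$ small, (P1) and Lemma~\ref{lem:identity} therefore give
\[
\Delta\ge\frac{\epsilon\gamma}{2}\int_Nn\chi\,dn-O(\epsilon^2).
\]

\textbf{Step 3. The budget.}
Revenue and consumption have changed by $O(\epsilon)$. By \eqref{eq:budget}, the last estimate still holds after the budget is balanced. The resulting mechanism is feasible and raises welfare for small $\epsilon$. \qed

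\subsection{Proof of Lemma \ref{lem:concave}}\label{app:concave}

Put $\beta=1/\eta\ge0$. Differentiating in $\beta$ gives
\[
\phi_z'(r_\eta(s))=\frac{\int_1^z\zeta^\beta\log\zeta\,d\zeta}{\int_1^s\zeta^\beta\log\zeta\,d\zeta}\ge0 .
\]
This is constant if $z\in\{1,s\}$. If $z<1$, the numerator is positive and strictly decreasing in $\beta$, while the denominator is increasing. If $1<z<s$, the reciprocal equals
\[
1+\frac{\int_z^s(\zeta/z)^\beta\log\zeta\,d\zeta}{\int_1^z(\zeta/z)^\beta\log\zeta\,d\zeta},
\]
which is strictly increasing in $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

Fix an interior $n$, and write $s=s(n)$ and $x_\eta=r_\eta(s)$. By Theorem~\ref{thm:local}, it suffices to show that no local menu has positive value if and only if \eqref{eq:foc} and \eqref{eq:test} hold at $n$. This is trivial if $\Xi_n$ is empty.

\textbf{Necessity.}
Giving everybody $(t,\delta_1)$ has value $t\int\sigma\,d\mu$, and $t$ can have either sign. This gives \eqref{eq:foc}. Next give $(x_{\eta_0},\delta_s)$ to the classes $\eta>\eta_0$ and $(0,\delta_1)$ to the others. This is a local menu, with value
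\begin{equation}\label{eq:hinge}
\int_{\eta>\eta_0}\bigl[\sigma\,(x_{\eta_0}-x_\eta)-h\,x_\eta\bigr]\,d\mu=x_{\eta_0}G(n,\eta_0).
\end{equation}
This gives \eqref{eq:test}.

If \eqref{eq:hinge} is positive, apply Appendix~\ref{app:local} with $\mathcal M_0=\{(0,\delta_1),(x_{\eta_0},\delta_s)\}$, which satisfies \eqref{eq:M0}. The first option reproduces $T$, and the second yields a schedule of two-point lotteries. This proves the last claim of the theorem.

\textbf{Sufficiency.}
Take any local menu. Let $f_\eta=\int\phi_z\,\nu_\eta(dz)$, so that $r_{\eta'}(\nu_\eta)=f_\eta(x_{\eta'})$. By Lemma~\ref{lem:concave}, $f_\eta$ is concave and nondecreasing with $f_\eta(0)=0$. Hence
\[
W(x)=\sup_{\eta\in\Xi_n}[t_\eta-f_\eta(x)]
\]
is finite, convex and nonincreasing. Incentive compatibility gives $W(x_\eta)=w_\eta$. Since $t_\eta-f_\eta$ touches $W$ from below at $x_\eta$, the right derivatives satisfy
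\begin{equation}\label{eq:slope}
-x_\eta W'_+(x_\eta)\le x_\eta (f_\eta)'_+(x_\eta)\le f_\eta(x_\eta)=r_\eta(\nu_\eta).
\end{equation}

Choose $0<\underline x<\bar x$ with all $x_\eta$, $\eta\in\Xi$, strictly between them. Let $\Lambda$ be the finite nonnegative measure on $(\underline x,\bar x]$ with $\Lambda((x,\bar x])=-W_+'(x)$ for $\underline x\le x<\bar x$. On that range,
\[
W(x)=W(\bar x)+\int(x_0-x)_+\,\Lambda(dx_0).
\]
Let $\eta(x_0)$ be the elasticity with index $x_0$. By \eqref{eq:slope}, Fubini's theorem and \eqref{eq:hinge}, the value of the menu is at most
\begin{equation}\label{eq:decomp}
W(\bar x)\int\sigma\,d\mu+\int x_0\,G(n,\eta(x_0))\,\Lambda(dx_0).
\end{equation}
This is nonpositive under \eqref{eq:foc} and \eqref{eq:test}. \qed

\subsection{Proof of Corollary \ref{cor:effort}}\label{app:effort}

By Farkas' lemma, the multipliers exist at $n$ if and only if
\begin{equation}\label{eq:lp}
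\sum_k\bigl[\sigma_kw_k-h_k\pi_kr_k(s_k)\bigr]\le0
\end{equation}
for all vectors $w$ and $\pi\ge0$ that satisfy $w_j\ge w_k-\pi_k[r_j(s_k)-r_k(s_k)]$ for all $j,k\in\Xi_n$.

If such a pair violates \eqref{eq:lp}, scale it so that $\pi_k\le1$. Then $\nu_k=(1-\pi_k)\delta_1+\pi_k\delta_{s_k}$ and $t_k=w_k+\pi_kr_k(s_k)$ form a local menu with positive value.

Conversely, take a local menu. Define $f_k$ as in Appendix~\ref{app:test}, using the cap $s_k$, and let $\pi_k$ be its right derivative at $r_k(s_k)$. Concavity gives
\[
r_j(\nu_k)-r_k(\nu_k)\le\pi_k[r_j(s_k)-r_k(s_k)],\qquad r_k(\nu_k)\ge\pi_kr_k(s_k).
\]
So $(w,\pi)$ satisfies the constraints, and the value of the menu is at most the left side of \eqref{eq:lp}. Parts 1 and 3 of Theorem~\ref{thm:local} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:pareto}}\label{app:pareto}

With $\alpha=0$, the quantity $\Delta$ is the change in revenue. Suppose that $G^0\le0$. Letting $\eta_0\to0$ gives $\int\sigma^0\,d\mu\le0$. A mechanism with $V\ge U$ induces local menus with $w_\eta\ge0$. The sufficiency argument in Appendix~\ref{app:test} then applies with $\max\{W,0\}$ in place of $W$. Both terms of \eqref{eq:decomp} are nonpositive, so $\Delta\le0$.

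If $G^0(n,\eta_0)>0$, apply Steps 1 and 2 of Appendix~\ref{app:local} to the two options in Appendix~\ref{app:test}. Revenue rises. Nobody loses, because $T$ remains available.

On the Pareto interval, $e=\eta$ and $\partial_n(nh)=-ah$. Hence $\sigma^0=[\tau(1+a\eta)-1]h$, and the integrand of $G^0$ equals $[\tau(1+a\eta)(1-q)-1]h$. This gives \eqref{eq:top}. \qed

\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

Write $x_j=r_j(s)$, so that $x_1<\dots<x_K$. All constants below are uniform in $s\in[s_0,s_1]$.

\textbf{Step 1. Decomposing a mechanism.}
Take a feasible mechanism. At each interior $n$, Appendix~\ref{app:test} shows that $w_j$ is a convex nonincreasing function of $x_j$. Put
\[
\pi_j=\frac{w_j-w_{j+1}}{x_{j+1}-x_j}\ \ (j<K),\qquad \pi_K=0,\qquad \chi_k=x_k(\pi_{k-1}-\pi_k)\ge0\ \ (k\ge2).
\]
Each $\chi_k$ is a linear combination of the $w_j$ with bounded coefficients that do not depend on $n$. In particular it is Lipschitz in $n$. We have
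\[
w_j=w_K+\sum_{k>j}\chi_k\Bigl(1-\frac{x_j}{x_k}\Bigr),\qquad \pi_j=\sum_{k>j}\frac{\chi_k}{x_k}.
\]
Write $\E_j$ for the expectation of type $(n,\eta_j)$, and let $D_j=\E_jr_j-x_j\pi_j$. Lemma~\ref{lem:identity} and \eqref{eq:foc} give
\begin{equation}\label{eq:split}
\Delta=\sum_{k\ge2}\int_NnG_k\chi_k\,dn-\sum_j\int_Nh_j\,(nD_j+\E_jB_n)\,dn .
\end{equation}

\textbf{Step 2. The upper bound.}
For $j<K$, the constraint that class $j+1$ does not imitate class $j$ reads $\pi_j(x_{j+1}-x_j)\le\E_j[r_{j+1}-r_j]$. Hence $D_j\ge\E_jd_j$, where
\[
d_j(z)=\frac{x_{j+1}r_j(z)-x_jr_{j+1}(z)}{x_{j+1}-x_j}\ \ (j<K),\qquad d_K=r_K .
\]
Lemma~\ref{lem:concave}, applied with any cap $s'>1$, shows that
\[
\frac{r_{j+1}(z)}{r_j(z)}<\frac{r_{j+1}(s')}{r_j(s')}\qquad\text{for }0\le z<s',\ z\ne1 .
\]
Thus $d_j\ge0$ on $[0,s]$. Let $z_0=(1+s_0)/2$. For $z\le z_0$, the ratio $r_{j+1}(z)/r_j(z)$ is at most its value at $z_0$. That value is strictly below the value at $s_0$, which is at most $x_{j+1}/x_j$. Therefore $d_j\gtrsim r_j\gtrsim(z-1)^2$ on $[0,z_0]$. Also $d_K\gtrsim(z-1)^2$ on all of $[0,s]$, and $B_n\gtrsim(c-c_T(n))^2$ because $u''<0$.

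Put $S=\sum_j(D_j+\E_jB_n)$. By \eqref{eq:env},
\begin{equation}\label{eq:wA}
w_j=\frac{\E_j[u(c)-u(c_T(n))]}{m}-A_j,\qquad A_j=\E_j[z-1+r_j(z)].
\end{equation}
By the Cauchy--Schwarz inequality, the first term is $O(\sqrt S)$. So are $A_K$ and the contribution of $\{z\le z_0\}$ to each $A_j$. The contribution of $\{z>z_0\}$ to $A_j$ is nonnegative. Hence $|w_K|\lesssim\sqrt S$, and every $w_j$ is bounded above by a multiple of $\sqrt S$. Since $w_j\ge w_K$, it follows that $|w_j|\lesssim\sqrt S$.

Now \eqref{eq:wA} gives $|A_j|\lesssim\sqrt S$, and the second equation in \eqref{eq:env} gives $|w_j'|\lesssim\sqrt S$ almost everywhere. Thus $\sum_k(\chi_k^2+\chi_k'^2)\lesssim S$. As $h$ is bounded away from zero, \eqref{eq:split} yields, for a constant $\kappa>0$,
\[
\Delta\le\sum_{k\ge2}\int_N\bigl[nG_k\chi_k-\kappa(\chi_k^2+\chi_k'^2)\bigr]\,dn\le\frac{Q(s)}{4\kappa}.
\]
This proves $\Gamma\lesssim Q$.

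\textbf{Step 3. A smooth maximizer.}
Fix $k$ with $Q_k\ge Q/K$, and put $f=nG_k$. We use the standard penalization for obstacle problems. For $\ell>0$, maximize
\[
\int_N\bigl(2f\chi-\chi^2-\chi'^2-\ell(\chi^-)^2\bigr)\,dn
\]
over $H^1(N)$, where $\chi^-=\max\{-\chi,0\}$. The maximizer is $C^2$ and solves $\chi''=\chi-\ell\chi^--f$, with $\chi'=0$ at both ends. Evaluating this at a maximum and at a minimum of $\chi$ gives $\chi\le\|f\|_\infty$ and $(1+\ell)\chi^-\le\|f\|_\infty$. Hence $|\chi''|\le2\|f\|_\infty$.

As $\ell\to\infty$, a subsequence converges in $C^1$ to some $\chi\ge0$. It attains $Q_k$, because every penalized maximum is at least $Q_k$. The function $\rho=\chi+|\chi'|$ is bounded and Lipschitz, uniformly in $s$. Optimality of $\chi$ among its positive multiples gives
\begin{equation}\label{eq:Qk}
\int_Nf\chi\,dn=\int_N(\chi^2+\chi'^2)\,dn=Q_k,\qquad\text{so}\qquad\int_N\rho^2\,dn\le2Q_k .
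\end{equation}

\textbf{Step 4. A reform that sorts exactly.}
Let $p_j=1+1/\eta_j$. For a constant $L$ chosen below, put
\[
\pi(y)=\epsilon\chi(y),\qquad \hat s(y)=s-L\epsilon\rho(y).
\]
Take $\epsilon$ small, with $L\epsilon\le1$ and $\hat s\ge z_0$. Let $Z_y$ equal $\hat s(y)$ with probability $\pi(y)$ and $\check s(y)$ otherwise, where $\check s(y)\le1$ is determined by $\E Z_y^{p_k}=1$. Next to $T$, offer for each $y\in N$ the contract with consumption $c_T(y)$ and income $yZ_y$.

Class $j$ obtains $u(c_T(y))-\psi v_j(y)M_j(y)$ from this contract, where $M_j(y)=\E Z_y^{p_j}$. By Jensen's inequality, $M_j\ge1$ for $j\ge k$ and $M_j\le1$ for $j<k$. It is therefore incentive compatible to leave the classes $j\ge k$ at their original allocations and to give each type in a class $j<k$ a best lottery contract.

The quantity $M_j$ is a smooth function of $(\pi,\hat s)$ for small $\pi$. At $\pi=0$ it equals one, and its derivative in $\pi$ is $-p_j[r_k(\hat s)-r_j(\hat s)]$. Hence $|M_j-1|+|M_j'|\lesssim\epsilon\rho$ almost everywhere, with a constant independent of $L$. Compare the choice $y$ of type $(n,\eta_j)$ with the lottery contract at $n$. By \eqref{eq:quad} and the Lipschitz property of $\rho$,
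\[
(y-n)^2\lesssim\epsilon|y-n|\bigl(\min\{\rho(n),\rho(y)\}+|y-n|\bigr).
\]
For small $\epsilon$ this gives $|y-n|\le L_1\epsilon\min\{\rho(n),\rho(y)\}$, with $L_1$ independent of $L$. Choose $L=s_1L_1/\underline n$. Then
\[
\hat s(y)\,y\le sn+s_1|y-n|-L\epsilon\rho(y)\,\underline n\le sn,
\]
so the cap is respected.

\textbf{Step 5. The lower bound.}
The estimate on $y-n$ also gives $\rho(y)\lesssim\rho(n)$ and $|\chi(y)-\chi(n)|\lesssim\epsilon\rho(n)^2$. Moreover $1-\check s(y)\lesssim\epsilon\rho(n)$ and $\psi v_j(n)=m/p_j$. Hence, for $j<k$,
\[
w_j=\epsilon\chi(n)(x_k-x_j)+O(\epsilon^2\rho(n)^2),\qquad
\E_jr_j=\epsilon\chi(n)x_j+O(\epsilon^2\rho(n)^2).
\]
Consumption and expected income change by $O(\epsilon\rho(n))$, so revenue changes by $O(\epsilon\sqrt{Q_k})$. Balance the budget. By Lemma~\ref{lem:identity}, \eqref{eq:budget} and \eqref{eq:Qk}, the welfare gain is at least
\[
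\epsilon x_k\int_Nf\chi\,dn-O(\epsilon^2Q_k)=\bigl(\epsilon x_k-O(\epsilon^2)\bigr)Q_k .
\]
Fixing a small $\epsilon$, independent of $s$, gives $\Gamma\gtrsim Q$. \qed

\subsection{Proof of Corollary \ref{cor:power}}\label{app:power}

Theorem~\ref{thm:test} gives $\Gamma(s^*)=0$, and lowering the cap shrinks the feasible set. Now let $\delta=s-s^*>0$ be small. Then $Q_j=0$ for $j\ne k$. Put $f=nG_k$ and $\zeta=n-n^*$. There are constants $\kappa,L>0$ such that
\[
f\le L\delta-\kappa\zeta^2\ \text{ on }N,\qquad f\ge\kappa\delta\ \text{ for }|\zeta|\le\kappa\sqrt\delta .
\]

For the upper bound, let $\bar f=L\delta-\kappa\zeta^2$ where $\zeta^2\le3L\delta/\kappa$, and $\bar f=0$ elsewhere. Then $f\le\bar f$ and $\int_N\bar f\,dn=0$. So $\bar f=H'$ for a function $H$ of size $O(\delta^{3/2})$, supported on an interior interval of length $O(\sqrt\delta)$. For every $\chi\ge0$,
\[
\int_N(2f\chi-\chi'^2)\,dn\le\int_N(-2H\chi'-\chi'^2)\,dn\le\int_NH^2\,dn\lesssim\delta^{7/2}.
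\]

For the lower bound, take the tent function of height $\beta\delta^2$ on $|\zeta|\le\kappa\sqrt\delta$. It gives $Q_k\ge(2\kappa^2\beta-O(\beta^2))\delta^{7/2}$. Fix $\beta>0$ small and apply Theorem~\ref{thm:size}. \qed

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

All the data are smooth in $(n,\tau)$. At $\tau=0$ we have $c_T=n$, $m=1$, $g=1$ and $e_j=e_j^0:=\eta_j/(1+\eta_j)$. So for small $\tau$ the schedule is regular and $g>0$. The weights are correctly scaled because $J_1$ and $J_2$ vanish at both ends. From \eqref{eq:sigma},
\[
\sigma_1=-\sigma_2=\tfrac12(1-T')\,u'(c_T)\,(J_2'-J_1').
\]
Thus Assumption~\ref{ass} holds. With $\zeta=n-1$,
\[
\frac{\sigma_1}{\tau}\longrightarrow(e_1^0-e_2^0)\,\zeta(1-\zeta)(3\zeta^2-1)\qquad\text{in }C^2(N)\text{ as }\tau\to0 .
\]
The limit is a quartic with four simple real roots. On $[0,1]$ it has a unique maximum, which is positive, interior and nondegenerate. The same is therefore true of $\sigma_1$ for small $\tau$.

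Here $G_2=(1-q)\sigma_1-q$ with $q=r_1(s)/r_2(s)$. The ratio $r_2'/r_1'=(s^{1/\eta_2}-1)/(s^{1/\eta_1}-1)$ is strictly increasing for $s>1$, since it is a secant slope of a strictly convex power. Hence $r_2'/r_1'>r_2/r_1$. So $r_2/r_1$ has a positive derivative, and it rises from $\eta_1/\eta_2$ to infinity. For small $\tau$, the stated equation thus has a unique solution $s^*$, and $s^*>2$. At this cap,
\[
G_2=(1-q)(\sigma_1-\max\sigma_1),\qquad \partial_sG_2=-q'(s^*)(1+\sigma_1)>0 .
\]
These are the hypotheses of Corollary~\ref{cor:power}.

Finally, take a deterministic mechanism under any cap. At an interior income $n$, let $z_1,z_2$ be the relative incomes that it assigns. If both are at most $2$, the induced local menu respects the cap $s^*$, and its value is nonpositive.

Otherwise $R:=r_1(z_1)+r_2(z_2)\ge r_1(2)$. Since $u$ is bounded on $C$ and $r_j$ grows faster than linearly, \eqref{eq:wA} gives $|w_j|\le L(1+r_j(z_j))$, with $L$ independent of the cap and of small $\tau$. The value of the local menu is then at most $L\|\sigma_1\|_\infty(2+R)-R$. This is negative for small $\tau$, uniformly in $R\ge r_1(2)$. Lemma~\ref{lem:identity} gives $\Delta\le0$, so no feasible deterministic mechanism improves on $T$. \qed

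\end{document}
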